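# A short proof of the consistency of random average shifted histograms

Claude

*Autonomous unpublished manuscript*

*Keywords:* Histogram; Density estimation; Average shifted histograms; Random partitions; Consistency

**Abstract.** A short proof is given of the theorem of Bourel, Fraiman and Ghattas on the pointwise mean square consistency of randomly shifted histograms. It uses only the definition of the derivative and the mean and variance of the binomial law. The original assumptions on the size of the shift and the local boundedness of the density are not needed. The original statement omits a regularity condition at the point of estimation, and the weakest condition that makes it true is identified and used. Asymptotic normality and strong rates are obtained in the same way.

## 1. Introduction

Averaging randomized versions of a simple estimator is a standard device in supervised learning, where it underlies Bagging and Random Forests (Breiman, 1996, 2001). Bourel, Fraiman and Ghattas (2014), hereafter BFG, applied it to density estimation. Their *Random Average Shifted Histogram* (*RASH*) replaces the deterministic shifts of Scott (1985) by random ones. Their main result, Theorem 1 of that paper, is the mean square consistency at a point of a randomly shifted histogram, and hence of *RASH*.

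The proof in BFG treats the bias by dominated convergence and splits the variance into a part within shifts and a part between shifts. The second part takes most of the work. It is bounded by comparing a shifted bin with the unshifted one, which requires the shift to be much smaller than the squared bin width.

We bound the whole squared error for a fixed shift instead. Whatever the shift, the estimate at $x$ counts the observations in *some* interval of the prescribed length containing $x$, and one bound holds for all such intervals. The dominated convergence step, the variance decomposition and the comparison of bins all disappear, and so does the condition on the shift.

The ingredients are classical. The binomial computation is the usual one for a fixed histogram (Scott, 1992, Chapter 3; Bourel and Cugliari, 2018, Section 2). The estimate of a difference quotient across $x$ is the "straddle lemma" of integration theory (Bartle, 2001). Conditioning on a random partition is also standard, and BFG use it within their variance calculation. The closest later result we know is Proposition 2.2 of Bladt and Lemvig (2026). By conditioning, they obtain convergence in probability of the density estimate on a leaf of an honest tree, for a continuous density bounded away from zero and infinity. Hang (2019) obtains $L^1$ consistency and rates over Hölder classes for randomly transformed histograms, using concentration inequalities. Our contribution is the observation that the first two ingredients already give the BFG theorem, for every shift and under the weakest possible regularity.

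Sections 2 and 3 define the estimators. Section 4 states the results and compares them with those of BFG. The proofs are in the Appendix.

## 2. Two classical density estimators

Let $X_1,X_2,\dots$ be i.i.d. real random variables with density $f$ and distribution function $F$. A point $x$ is fixed throughout.

### 2.1. Histogram

Fix a deterministic width $h_n>0$ and origin $o_n$, and let $I_{j,n}=[o_n+jh_n,\,o_n+(j+1)h_n)$ for $j\in\mathbb Z$. For $u\in\mathbb R$, exactly one of the translated bins $I_{j,n}+u$ contains $x$. Call it $J_n(u)$. The histogram with shift $u$ takes at $x$ the value

$$H_n(x;u)=\frac1{nh_n}\sum_{i=1}^n \mathbb 1_{J_n(u)}(X_i).$$

The ordinary histogram corresponds to $u=0$. Grids with finitely many bins are treated in Remark 2.

### 2.2. Average shifted histogram

Scott's estimator reduces the influence of the origin by using $M$ equally spaced shifts:

$$\widehat f_{ASH}(x)=\frac1M\sum_{m=1}^{M}H_n(x;mh_n/M).$$

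## 3. The random average shifted histogram

Let $e_n$ be a real random variable independent of the sample. The *RH-estimate* of BFG is

$$\widehat f_n(x)=H_n(x;e_n).$$

Given $M$ such shifts $e_n^{(1)},\dots,e_n^{(M)}$, the *RASH* estimate is

$$\widehat f_{n,M}(x)=\frac1M\sum_{m=1}^M H_n\big(x;e_n^{(m)}\big).$$

BFG take the shifts to be mutually independent with a common density. We need only that each is independent of the sample.

## 4. Asymptotic results

Put

$$\Delta_n=\sup_{0<|t|\le h_n}\left|\frac{F(x+t)-F(x)}{t}-f(x)\right|.$$

If $F'(x)=f(x)$ and $h_n\to0$, then $\Delta_n\to0$ by the definition of the derivative. The condition $F'(x)=f(x)$ holds at every continuity point of $f$. By Lebesgue's differentiation theorem it also holds at almost every point, for any density.

### 4.1. Consistency

**Theorem 1** (*Consistency*). *For any law of the shift,*

$$\mathbb E\big(\widehat f_n(x)-f(x)\big)^2\le\frac{f(x)+\Delta_n}{nh_n}+\Delta_n^2. \tag{1}$$

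*In particular, if $F'(x)=f(x)$, $h_n\to0$ and $nh_n\to\infty$, then $\mathbb E\big(\widehat f_n(x)-f(x)\big)^2\to0$.*

By convexity of the square, (1) also holds for $\widehat f_{n,M}(x)$. Thus *RASH* is consistent, and $M$ may depend on $n$ in any way.

Besides $h_n\to0$ and $nh_n\to\infty$, Theorem 1 of BFG assumes that $f$ is bounded near $x$ and that $\mathbb E|e_n|/h_n^2\to0$. It does not list $F'(x)=f(x)$, but its proof uses the convergence of the bin averages of $f$ to $f(x)$. Boundedness cannot give this convergence, since changing $f$ at $x$ alone changes the target and leaves the estimator as it was. The next result shows that our condition loses nothing.

**Proposition 1** (*Necessity*). *Let $f$ be bounded near $x$. Take $h_n=n^{-1/2}$, $o_n=x$ and $e_n$ uniform on $[-h_n^3,h_n^3]$, so that all the assumptions of BFG's Theorem 1 hold. If $\mathbb E\big(\widehat f_n(x)-f(x)\big)^2\to0$, then $F'(x)$ exists and equals $f(x)$.*

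Hence Theorem 1 covers every pair $(f,x)$ for which the assertion of BFG is true. Proposition 1 plays no part in the proof of Theorem 1.

**Remark 1.** The simulations of BFG use Gaussian shifts whose scale is at least of the order of the bin width. Such shifts violate $\mathbb E|e_n|/h_n^2\to0$, but they are covered by Theorem 1.

**Remark 2.** Suppose that only a fixed finite block of consecutive bins is kept for each $n$, and that the estimate is zero outside the shifted block. Let $\pi_n$ be the probability that $x$ falls outside. This event depends only on $e_n$. On it the squared error is $f(x)^2$, and off it the proof is unchanged. So (1) holds with the extra term $f(x)^2\pi_n$, which is also a lower bound for the mean squared error.

The proof in BFG takes $x$ to lie in a shifted bin, that is, $\pi_n=0$. Under their condition on the shift it suffices that the unshifted block contain $[x-h_n^2,x+h_n^2]$, since Markov's inequality then gives $\pi_n\le\mathbb E|e_n|/h_n^2\to0$.

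### 4.2. Asymptotic normality

The other results of BFG also follow by fixing the shift.

**Theorem 2** (*Asymptotic normality*). *If $h_n\to0$, $nh_n\to\infty$ and $\sqrt{nh_n}\,\Delta_n\to0$, then for any laws of the shifts*

$$\sqrt{nh_n}\,\big(\widehat f_n(x)-f(x)\big)\xrightarrow{D}N\big(0,f(x)\big).$$

If $f$ is Lipschitz near $x$, then $\Delta_n=O(h_n)$, and the last assumption follows from $nh_n^3\to0$. For limit laws of the ordinary histogram without continuity assumptions, see Laloë and Servien (2016).

**Remark 3.** Theorem 2 of BFG is printed with variance $f^2(x)$ and with no condition on the bias. The uniform density on $[0,2]$ at $x=1$ shows that the variance must be $f(x)$.

A condition on the bias is also needed. Take $f(t)=2t$ on $[0,1]$, $x=1/2$, $h_n=n^{-1/4}$, $o_n=x-h_n/4$ and $e_n$ uniform on $[-1/n,1/n]$. Their assumption $\sqrt{n/h_n}\,\mathbb E|e_n|\to0$ holds. For large $n$, however, the conditional bias is $h_n/2+2e_n$, and its product with $\sqrt{nh_n}$ tends to infinity.

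### 4.3. Rates of convergence

**Theorem 3** (*Strong consistency and rates*). *Let $\beta_n\ge1$ satisfy $\beta_n\Delta_n\to0$ and $nh_n/(\beta_n^2\log n)\to\infty$. Then for any laws of the shifts*

$$\beta_n\big|\widehat f_n(x)-f(x)\big|\xrightarrow{a.s.}0.$$

With $\beta_n=1$ this gives Theorem 3 of BFG at every point where $F'(x)=f(x)$. For $f$ Lipschitz near $x$ it gives their Theorem 4. In both cases $nh_n$ replaces their $nh_n^2$. In the Lipschitz case, $h_n=n^{-1/3}$ therefore allows $\beta_n=n^\beta$ for every $0\le\beta<1/3$, where BFG have $\beta<1/4$. The exponent $1/3$ is the familiar one for histograms; compare Hang (2019, Theorem 7).

## 5. Conclusion

The elementary error bound for a histogram at a point does not depend on the origin of the grid. It therefore survives any choice of origin that is independent of the data, and any averaging over such choices. This proves the consistency of *RASH*. The bound does not measure the gain from averaging, for which see Scott (1985) and Hang (2019).

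## Appendix

**Proof of Theorem 1.** Write $J_n(e_n)=[a,b)$ and $q_n=(F(b)-F(a))/h_n$. Since $a\le x<b$ and $b-a=h_n$, splitting $F(b)-F(a)$ at $x$ gives

$$|q_n-f(x)|\le\frac{(b-x)\Delta_n+(x-a)\Delta_n}{h_n}=\Delta_n. \tag{2}$$

Given $e_n$, the count $nh_n\widehat f_n(x)$ is binomial with parameters $n$ and $h_nq_n$. Therefore

$$\mathbb E\Big[\big(\widehat f_n(x)-f(x)\big)^2\,\Big|\,e_n\Big]=\frac{q_n(1-h_nq_n)}{nh_n}+\big(q_n-f(x)\big)^2\le\frac{f(x)+\Delta_n}{nh_n}+\Delta_n^2. \tag{3}$$

Taking expectations gives (1). □

**Proof of Proposition 1.** Let $f\le C$ near $x$, let $n$ be large, and put

$$r_n=\frac{F(x+h_n)-F(x)}{h_n},\qquad l_n=\frac{F(x)-F(x-h_n)}{h_n}.$$

The bin containing $x$ is $[x,x+h_n)+e_n$ if $e_n\le0$, and $[x-h_n,x)+e_n$ if $e_n>0$. Each case has probability $1/2$. The translation changes the mass of either interval by at most $2Ch_n^3$. So $q_n$ is within $2Ch_n^2$ of $r_n$ in the first case, and of $l_n$ in the second. As $q_n,r_n,l_n\in[0,C]$, the equality in (3) yields

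$$\mathbb E\big(\widehat f_n(x)-f(x)\big)^2=\tfrac12\big(r_n-f(x)\big)^2+\tfrac12\big(l_n-f(x)\big)^2+o(1). \tag{4}$$

Consistency thus forces $r_n\to f(x)$ and $l_n\to f(x)$. For $h_{n+1}\le t\le h_n$, the monotonicity of $F$ gives

$$\frac{h_{n+1}}{h_n}\,r_{n+1}\le\frac{F(x+t)-F(x)}{t}\le\frac{h_n}{h_{n+1}}\,r_n.$$

Since $h_{n+1}/h_n\to1$, the right derivative of $F$ at $x$ is $f(x)$. The same argument with $l_n$ gives the left derivative. □

For example, for the standard exponential density at $x=0$ we have $r_n\to1$ and $l_n=0$. The limit in (4) is then at least $1/4$, whatever value is assigned to $f(0)$.

**Proof of Theorem 2.** The assumptions imply $\Delta_n\to0$. If $f(x)=0$, then (1) gives $nh_n\,\mathbb E\big(\widehat f_n(x)^2\big)\le\Delta_n+nh_n\Delta_n^2\to0$, which proves the claim.

Suppose $f(x)>0$. Let $Z\sim N(0,f(x))$ and $Z_n(u)=\sqrt{nh_n}\,(H_n(x;u)-f(x))$. For any deterministic sequence $(u_n)$, the number $N_n$ of observations in $J_n(u_n)$ is binomial with parameters $n$ and $p_n$, where $|p_n/h_n-f(x)|\le\Delta_n$ by (2). Hence $np_n(1-p_n)\sim nh_nf(x)\to\infty$. A standardized binomial variable converges in law to $N(0,1)$ whenever the binomial variance tends to infinity, so

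$$Z_n(u_n)=\frac{N_n-np_n}{\sqrt{nh_n}}+O\big(\sqrt{nh_n}\,\Delta_n\big)\xrightarrow{D}Z.$$

Let $\varphi$ be bounded and continuous, and put $d_n(u)=|\mathbb E\varphi(Z_n(u))-\mathbb E\varphi(Z)|$. Choosing $u_n$ with $d_n(u_n)\ge\sup_u d_n(u)-1/n$ shows that $\sup_ud_n(u)\to0$. By independence,

$$|\mathbb E\varphi(Z_n(e_n))-\mathbb E\varphi(Z)|\le\sup_ud_n(u)\to0.\qquad\square$$

**Proof of Theorem 3.** Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that, for $N$ binomial with parameters $n$ and $p$, and for $t>0$,

$$\mathbb P(|N-np|\ge t)\le2\exp\left(-\frac{t^2}{2np+2t/3}\right).$$

Fix $\delta\in(0,1]$ and take $n$ so large that $\Delta_n\le1$. Apply the inequality given $e_n$, with $p=h_nq_n\le h_n(f(x)+1)$ and $t=nh_n\delta/\beta_n\le nh_n$. Taking expectations,

$$\mathbb P\big(\beta_n|\widehat f_n(x)-q_n|\ge\delta\big)\le2\exp\left(-\frac{\delta^2\,nh_n}{2(f(x)+2)\,\beta_n^2}\right).$$

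The right side is eventually at most $2n^{-2}$. By the Borel–Cantelli lemma, $\beta_n|\widehat f_n(x)-q_n|\to0$ almost surely. Finally, $\beta_n|q_n-f(x)|\le\beta_n\Delta_n\to0$ by (2). □
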